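# Counting the cones in duals and convex hulls of mixed-integer semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superadditive dual of Ajayi, Gupte, Khademi and Schaefer, and the convex hull formulation obtained from it, repeat the conic constraints once for every state of the integer variables. We show that this repetition cannot be avoided in general, even in fixed dimension and with an unlimited supply of linear inequalities. For an 8-dimensional compact spectrahedron with one integer variable taking $n$ values, every exact symmetric-cone formulation of the mixed-integer hull needs nonlinear blocks of total rank at least $2n$, and $4n$ suffices. For a program with $p$ binary variables and one $3\times3$ semidefinite constraint, exactly $2^p$ copies of that cone are needed. In growing dimension, one integer variable can force doubly exponential size. We also treat box-constrained quadratic programs, this time counting linear inequalities. In particular, the convex hull of the points $(t,y,t^2,ty,y^2)$ with $t\in\{1,\dots,N\}$ and $y\in[0,1]$ has no exact semidefinite formulation of order $o(N^{1/4}/\sqrt{\log N})$.

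**Keywords.** Superadditive duality · Mixed-integer hull · Semidefinite lifts · Lower bounds

## 1 Introduction

Let $X=\{x\in\mathcal C_1\times\mathcal C_2:\ \mathcal Ax\preccurlyeq_K b\}$ be a compact conic set. Let $X_{\rm int}$ consist of its points whose first $p$ coordinates are integers, and put $X_{\rm hull}=\operatorname{conv}X_{\rm int}$. The associated mixed-integer conic program is

$$z^*(c)=\max\{c^\top x:\ x\in X_{\rm int}\}.\tag{MICP}$$

A *slice* of $X_{\rm int}$ is a nonempty subset obtained by fixing the integer variables.

For integral data, Ajayi, Gupte, Khademi and Schaefer [AGKS] give a finite-dimensional superadditive dual of MICP and turn it into an extended formulation of $X_{\rm hull}$. Each construction has a linear part, which handles the integer variables, and a conic part, which handles the continuous ones. The conic part is copied once per *state*, and the states include all values that the integer variables contribute to the left-hand side. Their number can be exponential in the input length even when $p=1$.

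There are two reasons to hope that most of these copies can be removed. First, the mixed-integer hull of a rational polyhedron of fixed dimension has a description of polynomial size [HOW15]. Second, several nonlinear hulls can be written with very few conic constraints if many linear ones are allowed. This holds for the conic mixed-binary sets of [KKL20], and one semidefinite constraint suffices for convex quadratics with indicator variables [Wei+24]. We show that neither phenomenon extends to mixed-integer semidefinite programs.

### 1.1 Our Contributions

Our first theorem bounds the nonlinear part of a formulation and charges nothing for linear inequalities. It applies to every finite set of integer points, allows all symmetric cones, and is attained with equality. It yields a program of fixed dimension with one integer variable for which one conic block per slice is optimal up to a factor of two. It also yields a binary program for which not a single block can be saved, and a program whose hull has doubly exponential complexity.

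Our second theorem concerns the hull that underlies quadratic programming over a mixed-integer box. Here linear inequalities are counted. With two continuous variables, the smallest semidefinite formulation has order proportional to the number of integer points. With one continuous variable and one integer variable, the order is already exponential in the bit length of the variable bounds.

The same bounds hold for duals over the same cones in which the objective vector $c$ enters linearly, whether or not they use superadditive functions. All our bounds concern exact formulations. We make no claim about approximations, or about second-order cone programs of fixed dimension.

### 1.2 Related Work

The disjunctive formulation of Balas [Bal98] uses one block per slice. For unions of polytopes, its number of additional variables is optimal in the sense of [CDF20]. Superpolynomial semidefinite lower bounds for explicit polytopes were obtained in [LRS15], and bounds exponential in the dimension in [PP26]. These results need growing dimension and, since they concern polytopes, give nothing when linear inequalities are free.

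In fixed dimension, counting gives polygons without small semidefinite lifts [AKW18], but does not provide short descriptions of them. The bound of [FS18] applies to general convex bodies and grows as the square root of the logarithm of an algebraic degree. The results of [Faw19, Ave19, Sau20] restrict the order of the blocks in a lift, whereas our examples need only small blocks and the question is how many. On the positive side, split closures of rational polyhedra of fixed dimension with at most two integer variables have polynomial-size linear lifts [BN26]. Quadratic hulls were studied in [AB10] for continuous boxes and in [BL14] for unbounded mixed-integer domains.

We borrow several ideas. Lifts are converted to factorizations as in [GPT13]. Expanding a semialgebraic factorization locally and passing to leading terms is the method by which Scheiderer [Sch18] showed that certain sets have no semidefinite lift. We apply it on all slices at once, to bound the size of lifts that do exist. The use of roots of distinct primes to obtain lower bounds is in the spirit of [SS97, Lok06], and our count of zero patterns is the argument of [RBG01].

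### 1.3 Background on Lifts and Duals

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_h$ be a product of symmetric cones of ranks $r_1,\dots,r_h$. The main examples are $\mathbb R_+$, of rank 1, a Lorentz cone of any dimension, of rank 2, and the positive semidefinite cone $\mathcal S^r_+$, of rank $r$. A *lift* of a convex set $H$ over $\mathcal K$ is a representation $H=\pi(\mathcal K\cap L)$, where $L$ is an affine subspace and $\pi$ is an affine map. Arbitrary real coefficients are allowed. The *weight* of the lift is

$$\operatorname{wt}(\mathcal K):=\sum_{j=1}^h\lfloor r_j/2\rfloor .$$

A linear inequality has weight 0, a Lorentz cone or a copy of $\mathcal S^3_+$ has weight 1, and a copy of $\mathcal S^4_+$ has weight 2. If every $\mathcal K_j$ is a cone $\mathcal S^{r_j}_+$, we speak of a *semidefinite lift of order* $\sum_j r_j$. A linear inequality contributes 1 to the order.

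For a finite set $S$ of states, the dual of [AGKS] minimises $\max_{\beta\in S}[f(\beta)+\langle b-\beta,y_\beta\rangle]$. The values $f(\beta)$ satisfy linear constraints, and each $y_\beta$ satisfies its own copy of the dual conic constraints. After adding slack variables, a strong dual of this kind takes the form

$$z^*(c)=\inf\{\langle g,\omega\rangle:\ \mathcal L\omega=\mathcal Bc,\ \ \omega\in\mathcal K\times\mathbb R^k\}\qquad\text{for all }c,\tag{1}$$

where the vector $g$ and the linear maps $\mathcal L,\mathcal B$ do not depend on $c$. We call any representation (1) a *uniform dual* over $\mathcal K$, and define its weight and order as for lifts.

## 2 Main Results and Outline

Let $\Gamma\subset\mathbb R^d$ be compact and let $Z\subset\mathbb Z^p$ be finite and nonempty. Matrices of order $1+d+p$ are indexed from 0. Put $M(y,z):=(1,y,z)(1,y,z)^\top$ and

$$\begin{aligned}Q(\Gamma,Z)&:=\operatorname{conv}\{M(y,z):\ y\in\Gamma,\ z\in Z\},\\ R(\Gamma,Z)&:=\operatorname{conv}\{W\succcurlyeq0:\ W\text{ has first row }(1,y,z)\text{ with }y\in\operatorname{conv}\Gamma,\ z\in Z\}.\end{aligned}$$

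**Definition 1.** A *moment hull* over $\Gamma\times Z$ is a convex set $H$ with $Q(\Gamma,Z)\subseteq H\subseteq R(\Gamma,Z)$.

This includes $Q(\Gamma,Z)$ itself, and also the mixed-integer hulls of the semidefinite relaxations used below. Write $\mathbb T$ for the unit circle in $\mathbb R^2$.

**Theorem 2.1.** *Every lift of a moment hull over $\mathbb T\times Z$ has weight at least $|Z|$. The set $Q(\mathbb T,Z)$ has a lift over $(\mathcal S^3_+)^{|Z|}$, so its minimum weight is exactly $|Z|$.*

**Theorem 2.2.** *There is an absolute constant $c_0>0$ for which the following hold.*

1. *Every semidefinite lift of a moment hull over $[0,1]^2\times Z$ has order at least $|Z|$. For $Q([0,1]^2,Z)$, order $9|Z|$ suffices.*
2. *For $N\geqslant2$, every semidefinite lift of a moment hull over $[0,1]\times\{1,\dots,N\}$ has order at least $c_0N^{1/4}/\sqrt{\log N}$.*

These theorems have the following consequences for bounded programs with integral data.

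**Corollary 2.3.** *Each lower bound below holds both for lifts of the mixed-integer hull and for uniform duals.*

1. *For an integer $N\geqslant1$, the program with constraints*
$$W\in\mathcal S^4_+,\qquad W_{00}=1,\qquad W_{11}+W_{22}=1,\qquad W_{33}\leqslant N^2,\qquad W_{03}\in\mathbb Z\tag{2}$$
*requires weight at least $2N+1$. Its hull has a lift of weight $2(2N+1)$.*
2. *There is a bounded program with $p$ binary variables, one constraint over $\mathcal S^3_+$ and $O(p^2)$ linear constraints, all with coefficients in $\{0,\pm1\}$, that requires weight at least $2^p$. Its hull has a lift over $2^p$ copies of $\mathcal S^3_+$.*
3. *For every $h\geqslant1$, there is a bounded program with one integer variable, one constraint over $\mathcal S^4_+$, $h$ constraints over $\mathcal S^2_+$ and four equations, all with coefficients in $\{0,\pm1,2\}$, that requires weight greater than $2^{2^{h-1}}$.*
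4. *For an integer $N\geqslant2$, the program with constraints*
$$W\in\mathcal S^3_+,\quad W_{00}=1,\quad W_{11}\leqslant W_{01},\quad W_{22}\leqslant(N+1)W_{02}-N,\quad W_{02}\in\mathbb Z\tag{3}$$
*requires semidefinite order at least $c_0N^{1/4}/\sqrt{\log N}$.*

### 2.1 Outline of our Proofs

Section 3 introduces a family of split cuts. We order the slices and consider a cut that is tight on slice $k$. On every later slice, its slack is very close to a perfect square whose zeros lie near a common base point. On slice $k$, the slack differs from a square by a much larger term.

A lift writes each slack as a sum of squares of functions from one fixed finite-dimensional space. We isolate a coefficient in the local expansion of these functions that is small on the later slices and comparatively large on slice $k$. Varying $k$ gives a triangular pattern, and hence a bound on the dimension.

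On the circle (Section 4), the coefficient is a first derivative at a generic point. On a box (Section 5), the base point is a vertex, and the coefficient is that of a square root in a Puiseux expansion. Different fractional powers could then cancel, and we control this cancellation by field automorphisms.

**Comparison to Optimization.** The programs (2) and (3) are easy to solve. Their optimal value is a concave function of the value assigned to the integer variable, so it suffices to solve the continuous relaxation and the two neighbouring slices. The lower bounds arise because one formulation has to serve all objectives.

## 3 Split Cuts and Factorizations

Put $n=|Z|$. Choose $\gamma\in\mathbb Z^p$ such that $z\mapsto\langle\gamma,z\rangle$ is injective on $Z$, and list $Z=\{z_1,\dots,z_n\}$ in increasing order of this function. The integer

$$u_{ik}:=\langle\gamma,z_i-z_k\rangle$$

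has the same sign as $i-k$.

**Lemma 3.1.** *Let $w$ be an affine function that is nonnegative on $\Gamma$. Let $1\leqslant k\leqslant n$ and $0<\eta\leqslant\delta$. There is an affine function $q$, nonnegative on $R(\Gamma,Z)$, with*

$$q(M(y,z_i))=\big(w(y)-\delta u_{ik}+\eta\big)^2+\eta^2(u_{ik}-1).\tag{4}$$

*For fixed $w$ and $k$, its coefficients are polynomials in $\delta$ and $\eta$.*

*Proof.* Define $v$ by $\langle v,(1,y,z)\rangle=w(y)-\delta\langle\gamma,z-z_k\rangle+\eta$. For $W$ with first row $(1,y,z)$, put

$$q(W):=v^\top Wv+\eta^2\big(\langle\gamma,z-z_k\rangle-1\big).$$

If $W\succcurlyeq0$, then $W\succcurlyeq M(y,z)$ by the Schur complement, so $q(W)\geqslant q(M(y,z))$. It remains to check that (4) is nonnegative when $w(y)\geqslant0$. This is clear for $u_{ik}\geqslant1$. For $u_{ik}\leqslant0$, the square is at least $\eta^2(1-u_{ik})^2\geqslant\eta^2(1-u_{ik})$. □

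We will use two special cases of (4):

$$q=w^2+2\eta w\quad\text{if }i=k,\qquad\qquad q=\eta^2u_{ik}\quad\text{if }w=\delta u_{ik}.\tag{5}$$

We recall some facts about symmetric cones [FK94]. Such a cone $\mathcal K$ is self-dual and is the set of squares $\varphi^2$ in a Euclidean Jordan algebra. For $\mathcal S^r_+$, these are the usual squares of symmetric matrices. Each face of $\mathcal K$ is a symmetric cone of no larger rank, and the faces of $\mathcal S^r_+$ are semidefinite cones. The rank of an element is lower semicontinuous. For $a,a'\in\mathcal K$,

$$\operatorname{rank}a\leqslant\operatorname{rank}(a+a')\leqslant\operatorname{rank}a+\operatorname{rank}a',$$

and the first inequality is strict unless $a'\preccurlyeq_{\mathcal K}Ca$ for some $C>0$.

**Lemma 3.2** (cf. [GPT13, Sch18])**.** *Suppose that $\Gamma$ is semialgebraic and that a moment hull $H$ over $\Gamma\times Z$ has a lift over $\mathcal K$. After replacing each factor of $\mathcal K$ by one of its faces, there are a semialgebraic map $\varphi$ from $\Gamma\times Z$ to the algebra of $\mathcal K$, a point $W^\circ\in H$ and a constant $C$ with the following property. For each affine function $q$ whose minimum over $H$ is 0, some $Y\in\mathcal K$ satisfies*

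$$q(M(y,z))=\langle Y,\varphi(y,z)^2\rangle\quad\text{on }\Gamma\times Z,\qquad\|Y\|\leqslant C\,q(W^\circ).$$

*Proof.* Write $H=\pi(\mathcal K\cap L)$. Replace $\mathcal K$ by its smallest face containing $\mathcal K\cap L$, and work in the span of that face. Then $L$ contains an interior point $x^\circ$ of $\mathcal K$. Put $W^\circ=\pi(x^\circ)$.

The conditions $\varphi^2\in L$ and $\pi(\varphi^2)=M(y,z)$ are semialgebraic, and they have a solution for each $(y,z)\in\Gamma\times Z$. Semialgebraic choice gives the map $\varphi$; see [BCR98] for this and the other semialgebraic facts used below.

The problem of minimising $q\circ\pi$ over $\mathcal K\cap L$ is strictly feasible and has value 0. By conic duality, there is $Y\in\mathcal K$ with $q(\pi(x))=\langle Y,x\rangle$ for all $x\in L$. Since $x^\circ$ is interior, there is a constant $C$, independent of $Y$, with $\|Y\|\leqslant C\langle Y,x^\circ\rangle=Cq(W^\circ)$. □

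The next lemma lets us treat duals and lifts together.

**Lemma 3.3.** *If a compact moment hull $H$ over $\Gamma\times Z$ has a uniform dual over $\mathcal K$, then some moment hull over $\Gamma\times Z$ has a lift over a face of $\mathcal K$.*

*Proof.* The feasible pairs $(\omega,c)$ in (1) form a convex cone, and every $c$ occurs in some pair. Replace $\mathcal K$ by its smallest face containing the $\mathcal K$-components of all these pairs. Some pair $(\omega^\circ,c^\circ)$ is then strictly feasible. Adding to $\omega^\circ$ a point feasible for $c-c^\circ$ shows that (1) is strictly feasible for every $c$.

By conic duality, $z^*(c)$ is the attained maximum of $\langle c,\cdot\rangle$ over the convex set

$$H':=\{\mathcal B^*\lambda:\ g-\mathcal L^*\lambda\in\mathcal K\times\{0\}\}.$$

Hence $H'\subseteq H$, and $H'$ contains every exposed point of $H$. Each $M(y,z)$ is exposed, since it is the only point of $H$ orthogonal to the projection matrix onto $(1,y,z)^\perp$. So $H'$ is a moment hull.

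As $H'$ is bounded and nonempty, $\mathcal B^*$ vanishes on $\ker\mathcal L^*$. Thus $\mathcal B^*\lambda$ is an affine function of $g-\mathcal L^*\lambda$, which gives the lift. □

## 4 Counting Nonlinear Blocks

Fix a lift of a moment hull over $\mathbb T\times Z$ and apply Lemma 3.2, which does not increase the weight. Outside a finite subset of $\mathbb T$, the maps $\varphi(\cdot,z_i)$ are analytic and each block of $\sum_i\varphi(\cdot,z_i)^2$ has locally constant rank. Choose $y^\circ$ outside this subset, and let $y(s)$ be its rotation by the angle $s$. Put

$$\varphi_i(s):=\varphi(y(s),z_i),\qquad a_k:=\sum_{i=1}^n\varphi_i(0)^2+\sum_{i\geqslant k}\varphi_i'(0)^2\quad(1\leqslant k\leqslant n+1).$$

The elements $a_k$ lie in $\mathcal K$. We first show that each slice adds to their rank.

**Proposition 4.1.** $\operatorname{rank}a_k>\operatorname{rank}a_{k+1}$ *for $1\leqslant k\leqslant n$.*

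*Proof.* Apply Lemma 3.1 with

$$w(y)=1-\langle y^\circ,y\rangle,\qquad\delta=\tau^2,\qquad\eta=\tau^3,\qquad 0<\tau<1.$$

Note that $w(y(s))=1-\cos s$. The resulting function vanishes at $M(y^\circ,z_k)$. Lemma 3.2 therefore gives multipliers $Y_\tau\in\mathcal K$, and these stay bounded as $\tau\to0$.

Put $\|\psi\|_\tau:=\langle Y_\tau,\psi^2\rangle^{1/2}$. This is the square root of a nonnegative quadratic form, hence a seminorm, and $\|\psi\|_\tau=O(\|\psi\|)$ uniformly in $\tau$. Implied constants may depend on the lift. We make three estimates.

First, taking $w=0$ in (4) gives

$$\|\varphi_i(0)\|_\tau^2=O(\tau^4)\qquad\text{for all }i.\tag{6}$$

Second, let $i>k$. For small $\tau$, there is $s>0$ with $1-\cos s=\tau^2u_{ik}$ and $s=\Theta(\tau)$. By (5), we have $\|\varphi_i(\pm s)\|_\tau=O(\tau^3)$. Taylor's theorem gives

$$\varphi_i'(0)=\frac{\varphi_i(s)-\varphi_i(-s)}{2s}+O(s^2).$$

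Both terms on the right have seminorm $O(\tau^2)$, so

$$\|\varphi_i'(0)\|_\tau^2=O(\tau^4)\qquad\text{for }i>k.\tag{7}$$

Third, fix $\tau$. By (5), $\|\varphi_k(0)\|_\tau=0$, and hence

$$\|\varphi_k(s)-\varphi_k(0)\|_\tau^2=\|\varphi_k(s)\|_\tau^2=(1-\cos s)^2+2\tau^3(1-\cos s).$$

Dividing by $s^2$ and letting $s\to0$ yields

$$\|\varphi_k'(0)\|_\tau^2=\tau^3.\tag{8}$$

If the two ranks were equal, we would have $\varphi_k'(0)^2\preccurlyeq_{\mathcal K}Ca_{k+1}$ for some constant $C$. Pairing with $Y_\tau$ and using (6)–(8) would give $\tau^3=O(\tau^4)$, which is false as $\tau\to0$. □

Next we limit how much of this increase a single block can absorb. A superscript $(j)$ denotes the component in block $j$.

**Proposition 4.2.** $\operatorname{rank}a_1^{(j)}-\operatorname{rank}a_{n+1}^{(j)}\leqslant\lfloor r_j/2\rfloor$ *for every $j$.*

*Proof.* We work in block $j$ and drop the superscript. Let $\rho=\operatorname{rank}a_{n+1}$. By the choice of $y^\circ$, the element $\sum_i\varphi_i(s)^2$ also has rank $\rho$ for small $s$. For $s\ne0$, put

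$$a(s):=\sum_i\varphi_i(0)^2+s^{-2}\sum_i\big(\varphi_i(s)-\varphi_i(0)\big)^2 .$$

The identity $(\psi-\chi)^2+(\psi+\chi)^2=2\psi^2+2\chi^2$ shows that $a(s)$ is dominated in the cone order by a multiple of $\sum_i\varphi_i(0)^2+\sum_i\varphi_i(s)^2$. Thus $\operatorname{rank}a(s)\leqslant2\rho$. Since $a(s)\to a_1$, we get $\operatorname{rank}a_1\leqslant2\rho$. The increase is therefore at most $\min\{\rho,r_j-\rho\}\leqslant\lfloor r_j/2\rfloor$. □

### 4.1 Proof of Theorem 2.1

The two propositions give

$$n\leqslant\operatorname{rank}a_1-\operatorname{rank}a_{n+1}\leqslant\operatorname{wt}(\mathcal K).$$

For the upper bound, let

$$\mathcal G:=\{G\in\mathcal S^3_+:\ G_{00}=1,\ G_{11}+G_{22}=1\}.$$

This set is compact. An extreme point of rank $\rho$ satisfies $\rho(\rho+1)/2\leqslant2$, since otherwise it could be perturbed within its range while preserving both equations. Hence $\mathcal G=\operatorname{conv}\{(1,y)(1,y)^\top:y\in\mathbb T\}$.

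Let $T_z$ be the linear map $(y_0,y)\mapsto(y_0,y,y_0z)$. Then

$$Q(\mathbb T,Z)=\Big\{\sum_{z\in Z}T_zG^zT_z^\top:\ G^z\in\mathcal S^3_+,\ \ G^z_{11}+G^z_{22}=G^z_{00},\ \ \sum_zG^z_{00}=1\Big\},\tag{9}$$

which is a lift over $(\mathcal S^3_+)^{|Z|}$. □

## 5 Box Constraints

### 5.1 Expansion at a Vertex

Suppose that a moment hull over $[0,1]^d\times Z$ has a semidefinite lift of order $r$. Let $D$ be a finite nonempty set of nonzero vectors in $\mathbb R^d_+$. We examine the lift near $y=0$ along the directions in $D$.

Let $E$ be the vector space of maps $\{1,\dots,n\}\times D\to\mathbb R^r$. For $g=(g_0,\dots,g_m)\in E^{m+1}$, write

$$g(i,e;\xi):=\sum_{j=0}^mg_j(i,e)\,\xi^j .$$

**Proposition 5.1.** *There are an even integer $m\geqslant2$ and subspaces $U_0,\dots,U_m\subseteq E$ with $\sum_j\dim U_j\leqslant r$ such that the following holds. For every strictly positive $a\in\mathbb R^d$, every $k$ and every $e^\circ\in D$, some $g\in U:=U_0\times\dots\times U_m$ satisfies*

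$$g\big(i,e;\,(u_{ik}/\langle a,e\rangle)^{1/m}\big)=0\qquad\text{for all }i>k\text{ and }e\in D,\tag{10}$$

*and $g_{m/2}(k,e^\circ)\ne0$.*

*Proof.* Place the blocks of the lift on a diagonal and apply Lemma 3.2. After padding with zeros, $\varphi$ and the multipliers $Y$ are symmetric $r\times r$ matrices. By Puiseux's theorem, there is an even $m$ such that every matrix $\varphi(\xi^me,z_i)$ is given, for small $\xi>0$, by a convergent Laurent series in $\xi$ with finitely many negative powers.

*The subspaces.* Let $V$ be the space of maps

$$(i,e,\xi)\mapsto\varphi(\xi^me,z_i)\,v,\qquad v\in\mathbb R^r,$$

viewed as Laurent series with coefficients in $E$. For $j\in\mathbb Z$, let $V_j\subseteq V$ consist of the series with no term of degree below $j$, and let $U_j$ be the space of their coefficients of $\xi^j$. Since $U_j\cong V_j/V_{j+1}$, we have $\sum_j\dim U_j=\dim V\leqslant r$.

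Lift bases of the $U_j$ to a basis $(b_\nu)$ of $V$. The leading terms $\ell_\nu\xi^{j_\nu}$ of the $b_\nu$ are linearly independent. For each fixed $\xi>0$,

$$b_\nu^\lambda(\xi):=\lambda^{-j_\nu}b_\nu(\lambda\xi)\ \longrightarrow\ \ell_\nu\xi^{j_\nu}\qquad\text{as }\lambda\downarrow0 .$$

*A limiting sum of squares.* Fix $a$, $k$ and $0<\varepsilon<1$, and define

$$q_\varepsilon(i,e,\xi):=\big(\langle a,e\rangle\xi^m-u_{ik}+\varepsilon\big)^2+\varepsilon^2(u_{ik}-1).$$

Apply Lemma 3.1 with $w(y)=\langle a,y\rangle$, $\delta=\lambda^m$ and $\eta=\varepsilon\lambda^m$. The resulting function vanishes at $M(0,z_k)$, and its value at $M((\lambda\xi)^me,z_i)$ is $\lambda^{2m}q_\varepsilon(i,e,\xi)$. Writing its multiplier as $Y=\sum vv^\top$ gives $\langle Y,\varphi^2\rangle=\sum\|\varphi v\|^2$. So there is a matrix $\Lambda^\lambda\succcurlyeq0$ with

$$q_\varepsilon(i,e,\xi)=\sum_{\nu,\nu'}\Lambda^\lambda_{\nu\nu'}\big\langle b_\nu^\lambda(i,e,\xi),\,b_{\nu'}^\lambda(i,e,\xi)\big\rangle\tag{11}$$

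whenever $\lambda\xi$ is below a fixed positive threshold.

Choose finitely many triples $(i,e,\xi)$ on which the functions $\ell_\nu\xi^{j_\nu}$ are still linearly independent, and sum (11) over them. The left side is independent of $\lambda$. The right side is the inner product of $\Lambda^\lambda$ with a Gram matrix that converges to a positive definite matrix. Thus $\Lambda^\lambda$ stays bounded as $\lambda\downarrow0$. Taking a limit point and factoring it, we obtain finitely many $g^l\in\bigoplus_jU_j\xi^j$ with

$$q_\varepsilon(i,e,\xi)=\sum_l\|g^l(i,e;\xi)\|^2\qquad\text{for all }i,\ e\text{ and }\xi>0.\tag{12}$$

Terms of lowest or highest degree cannot cancel in a sum of squares. Since $q_\varepsilon$ is a polynomial of degree $2m$ in $\xi$, every $g^l$ lies in $U$.

*Comparing two coefficients.* Let $Tg$ be the list of left-hand sides in (10). The linear map $T$ on $U$ does not depend on $\varepsilon$. At the points used in (10) we have $q_\varepsilon=\varepsilon^2u_{ik}$, so

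$$\sum_l\|Tg^l\|^2=O(\varepsilon^2).$$

On the other hand, $q_\varepsilon(k,e^\circ,\xi)=\langle a,e^\circ\rangle^2\xi^{2m}+2\varepsilon\langle a,e^\circ\rangle\xi^m$. Comparing lowest terms in (12) gives

$$\sum_l\|g^l_{m/2}(k,e^\circ)\|^2=2\varepsilon\langle a,e^\circ\rangle .$$

If the linear map $g\mapsto g_{m/2}(k,e^\circ)$ vanished on $\ker T$, it would factor through $T$. The last two displays would then imply $\varepsilon=O(\varepsilon^2)$ as $\varepsilon\to0$, a contradiction. □

We will use the following observation twice.

> **(∗)** If a polynomial of degree at most $m$ vanishes at all complex $m$-th roots of some $\alpha\ne0$, then it is a scalar multiple of $\xi^m-\alpha$. In particular, its coefficient of $\xi^{m/2}$ is zero.

Equation (10) supplies one root. Field automorphisms will relate it to the others.

### 5.2 Two Continuous Variables

**Proposition 5.2.** *If $d=2$, then $r\geqslant n$.*

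*Proof.* Apply Proposition 5.1 to the directions $e_l=(1,l)$ for $1\leqslant l\leqslant nr+1$, and fix bases of the spaces $U_j$. Let $\zeta$ be a primitive $m$-th root of unity. Let $F$ be the subfield of $\mathbb C$ generated by $\zeta$, the entries of these bases, and the numbers $u_{ik}^{1/m}$ for $i>k$. Since $F$ is countable, we can choose a real $\tau>0$ that is transcendental over it. Put

$$a=(1,\tau),\qquad\theta_l=(1+l\tau)^{-1/m}.$$

For fixed $k$, write (10) as scalar linear equations on $U$. Those belonging to direction $e_l$ are the components of

$$g\big(i,e_l;\,u_{ik}^{1/m}\theta_l\big)=0,\qquad i>k,$$

and their coefficients lie in $F(\theta_l)$. Since $\dim U\leqslant r$, some collection of at most $r$ scalar equations spans the whole system. Choose such a collection for each $k$. Together these collections use at most $nr$ directions, so some direction $e_{l^\circ}$ is unused.

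Thus, for every $k$, each equation belonging to $e_{l^\circ}$ is a linear combination of equations belonging to other directions. Linear dependence is unaffected by field extension, so the coefficients of the combination can be taken in $\mathbb F:=F(\tau,\theta_1,\dots,\theta_{nr+1})$.

The polynomials $1+l\tau$ are irreducible and pairwise nonproportional in $F[\tau]$. Their classes modulo $m$-th powers in $F(\tau)^\times$ therefore generate a group isomorphic to $(\mathbb Z/m\mathbb Z)^{nr+1}$. By Kummer theory, $\mathbb F$ has an automorphism over $F(\tau)$ that multiplies $\theta_{l^\circ}$ by $\zeta$ and fixes every other $\theta_l$. Applying its powers to the linear combinations above shows that every solution $g$ of (10) satisfies

$$g\big(i,e_{l^\circ};\,\zeta^\nu u_{ik}^{1/m}\theta_{l^\circ}\big)=0\qquad(i>k,\ \ 0\leqslant\nu<m).$$

By (∗), $g_{m/2}(i,e_{l^\circ})=0$ for all $i>k$.

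Now take $e^\circ=e_{l^\circ}$ in Proposition 5.1. For each $k$, we obtain an element of $U_{m/2}$ that is nonzero at $(k,e^\circ)$ and zero at $(i,e^\circ)$ for all $i>k$. These $n$ elements are linearly independent, so $n\leqslant r$. □

### 5.3 One Continuous Variable

When $d=p=1$ there is no slope to choose transcendentally. We use the prime factors of the differences $i-k$ instead.

**Proposition 5.3.** *Let $N\geqslant2$, let $m\geqslant2$ be even, and let $A_0,\dots,A_m$ be real $N\times N$ matrices. Suppose that all diagonal entries of $A_{m/2}$ are nonzero and that*

$$\sum_{j=0}^mA_j(i,k)\,(i-k)^{j/m}=0\qquad\text{for all }i>k.\tag{13}$$

*Then $\rho:=\sum_j\operatorname{rank}A_j$ is at least $c_0N^{1/4}/\sqrt{\log N}$, for an absolute constant $c_0>0$.*

*Proof.* Form a graph on $\{1,\dots,N\}$ by joining $i>k$ whenever $A_{m/2}(i,k)\ne0$. An independent set indexes a triangular submatrix of $A_{m/2}$ with nonzero diagonal, so it has at most $\rho$ vertices.

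Call $i-k$ the *length* of the edge $\{i,k\}$. For a vertex set $S$, let $L(S)$ be the number of primes greater than $\sqrt N$ that divide the length of some edge inside $S$.

**Claim 1.** $L(S)\leqslant10\rho|S|$.

*Proof of Claim.* We may assume $L:=L(S)>0$. Let $p_1,\dots,p_L$ be the primes in question. For each $l$, choose an edge $i_l>k_l$ inside $S$ whose length $u_l$ is divisible by $p_l$. The cofactor $u_l/p_l$ is less than $\sqrt N$, so it is divisible by none of $p_1,\dots,p_L$. Under exactly this hypothesis, Besicovitch's theorem [Bes40] says that the positive roots $\xi_l=u_l^{1/m}$ generate a field of degree $m^L$ over $\mathbb Q$. Consequently, sending each $\xi_l$ to an arbitrary complex $m$-th root of $u_l$ defines a field embedding, and this embedding extends to an automorphism of $\mathbb C$.

Put $P_l(\xi):=\sum_jA_j(i_l,k_l)\xi^j$. By (13), $P_l(\xi_l)=0$. The coefficient of $\xi^{m/2}$ in $P_l$ is nonzero, so (∗) gives an $m$-th root $\xi_l'$ of $u_l$ with $P_l(\xi_l')\ne0$.

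Factor the $S\times S$ submatrix of each $A_j$ as $B_jC_j^\top$, where both factors have $\operatorname{rank}A_j$ columns. List the entries of all these factors in a vector $x^\circ\in\mathbb R^v$, where $v=2\rho|S|$. Regarding the entries as variables $x\in\mathbb C^v$, define quadratic polynomials

$$F_l(x):=\sum_j(B_jC_j^\top)(i_l,k_l)\,\xi_l^{\,j}.$$

Given $I\subseteq\{1,\dots,L\}$, choose an automorphism $\sigma$ of $\mathbb C$ that sends $\xi_l$ to $\xi_l'$ for $l\in I$ and fixes $\xi_l$ for $l\notin I$. Put $x^I:=\sigma^{-1}(x^\circ)$. Then $\sigma(F_l(x^I))=P_l(\sigma\xi_l)$, so $F_l(x^I)\ne0$ exactly when $l\in I$.

It follows that $\prod_{l\in J}F_l$ is nonzero at $x^I$ exactly when $J\subseteq I$. By triangularity, these $2^L$ products are linearly independent. They have degree at most $2L$ in $v$ variables, so

$$2^L\leqslant\binom{2L+v}{v}\leqslant\big(\mathrm e\,(2L/v+1)\big)^v .$$

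Since $2^t>\mathrm e(2t+1)$ for $t\geqslant5$, we conclude that $L<5v=10\rho|S|$. □

We now find a small set $S$ that contains many primes in this sense. Since $\rho\geqslant1$, we may assume that $N$ is large, and we may also assume $\rho\leqslant N^{1/4}$. Let $\mathcal P$ be the set of primes in $(\sqrt N,\ N/(2\rho)]$. Chebyshev's estimates give $|\mathcal P|\geqslant c_1N/(\rho\log N)$ for an absolute constant $c_1>0$.

Fix $\ell\in\mathcal P$ and take a maximal matching inside each residue class modulo $\ell$. The unmatched vertices in a class form an independent set, so at most $\ell\rho\leqslant N/2$ vertices are unmatched in total. Hence there are at least $N/4$ pairwise disjoint edges with length divisible by $\ell$.

Place each vertex in $S$ independently with probability $2/\sqrt N$. One of these disjoint edges lies inside $S$ with probability at least $1-(1-4/N)^{N/4}\geqslant1/2$. Taking expectations in Claim 1 gives

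$$\frac{c_1N}{2\rho\log N}\leqslant\mathbb E\,L(S)\leqslant20\rho\sqrt N .$$

Therefore $\rho^2\geqslant c_1\sqrt N/(40\log N)$. □

### 5.4 Proof of Theorem 2.2

The lower bound in part 1 is Proposition 5.2. By [AB10], the set $\operatorname{conv}\{(1,y)(1,y)^\top:y\in[0,1]^2\}$ consists of the matrices $G\in\mathcal S^3_+$ with $G_{00}=1$ and

$$G_{11}\leqslant G_{01},\qquad G_{22}\leqslant G_{02},\qquad\max\{0,\ G_{01}+G_{02}-G_{00}\}\leqslant G_{12}\leqslant\min\{G_{01},G_{02}\}.$$

This description has order $3+6$. Taking one copy for each $z\in Z$, as in (9), gives order $9|Z|$.

For part 2, take $z_i=i$ and $\gamma=1$, so that $u_{ik}=i-k$. Apply Proposition 5.1 with $D=\{1\}$ and $a=1$, and suppress the direction from the notation. Let $g^{(k)}$ be the element obtained for $k$, and set

$$A_j(i,k):=\big\langle g^{(i)}_{m/2}(i),\ g^{(k)}_j(i)\big\rangle .$$

Row $i$ of $A_j$ applies a fixed linear functional to the vectors $g^{(k)}_j\in U_j$. Hence $\sum_j\operatorname{rank}A_j\leqslant\sum_j\dim U_j\leqslant r$. The diagonal of $A_{m/2}$ is positive, and (10) implies (13). Proposition 5.3 completes the proof. □

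*Remark 1.* Both the integrality of $t$ and the coordinate $y^2$ matter in part 2. Replacing $\{1,\dots,N\}$ by $[1,N]$ gives a quadratic hull with a lift of order 9. Deleting the coordinate $y^2$ leaves the convex hull of two affine copies of the polygon with vertices $(t,t^2)$, and this has a linear lift of size $O(\log N)$ by [Bog+15]. For $Q([0,1],\{1,\dots,N\})$ itself, the disjunctive lift has order $3N$. We do not determine the exponent between $1/4$ and $1$.

## 6 Proof of Corollary 2.3

In each case we identify a compact moment hull. The bounds for lifts then follow from Theorems 2.1 and 2.2, and Lemma 3.3 transfers them to uniform duals.

**Part 1.** Let $Z=\{-N,\dots,N\}$. Every $M(y,z)$ with $y\in\mathbb T$ and $z\in Z$ satisfies (2). Conversely, if a feasible $W$ has first row $(1,y,z)$, then $\|y\|^2\leqslant W_{11}+W_{22}=1$ and $z^2\leqslant N^2$. So $X_{\rm hull}$ is a moment hull over $\mathbb T\times Z$.

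A lift of weight $2|Z|$ is given by $W=\sum_zW^z$, where $W^z\in\mathcal S^4_+$ and

$$W^z_{11}+W^z_{22}=W^z_{00},\qquad W^z_{03}=zW^z_{00},\qquad W^z_{33}\leqslant N^2W^z_{00},\qquad\sum_zW^z_{00}=1 .$$

**Part 2.** Let $W$ be symmetric of order $p+3$ with first row $(1,y,z)$ and $z\in\{0,1\}^p$. Require its leading $3\times3$ block to lie in $\mathcal G$. Every other entry $W'$ outside the first row and column corresponds to a product $\alpha z_i$, where $\alpha$ is a coordinate of $(y,z)$ and hence lies in $[-1,1]$. The linear inequalities

$$|W'|\leqslant z_i,\qquad|W'-\alpha|\leqslant1-z_i$$

hold exactly when $W'=\alpha z_i$. The feasible set is therefore $\bigcup_zT_z\mathcal GT_z^\top$. Its convex hull is $Q(\mathbb T,\{0,1\}^p)$, and (9) gives the matching lift.

**Part 3.** We use a homogeneous version of Khachiyan's repeated-squaring example (see [PT24]). In (2), replace $W_{33}\leqslant N^2$ by

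$$2s_0=W_{33},\qquad s_h=1,\qquad\begin{pmatrix}W_{33}&s_j\\ s_j&s_{j+1}\end{pmatrix}\succcurlyeq0\quad(0\leqslant j<h).$$

Induction gives $s_j\geqslant2^{-2^j}W_{33}$, so $W_{33}\leqslant2^{2^h}$. Conversely, every nonnegative $W_{33}$ within this bound is feasible with $s_j=2^{-2^j}W_{33}$ for $j<h$. The inequalities $s_j^2\leqslant W_{33}s_{j+1}$ bound the new variables by downward induction on $j$.

Thus the program is bounded and projects onto (2) with $N=2^{2^{h-1}}$. A lift of its hull gives a lift of the hull of (2) over the same cone. A uniform dual gives one for (2) by restricting to objectives that do not involve $s$. Part 1 now applies.

**Part 4.** Every $M(y,t)$ with $y\in[0,1]$ and $t\in\{1,\dots,N\}$ satisfies (3). Conversely, a feasible matrix with first row $(1,y,t)$ has $y^2\leqslant y$ and $(t-1)(t-N)\leqslant0$. So $X_{\rm hull}$ is a moment hull over $[0,1]\times\{1,\dots,N\}$. □

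## Bibliography

[AGKS] T. Ajayi, A. Gupte, A. Khademi, and A. Schaefer. *Superadditive duality and convex hulls for mixed-integer conic optimization.* Preprint.

[AB10] K. M. Anstreicher and S. Burer. "Computable representations for convex hulls of low-dimensional quadratic forms". In: *Mathematical Programming* 124 (2010).

[Ave19] G. Averkov. "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization". In: *SIAM Journal on Applied Algebra and Geometry* 3 (2019).

[AKW18] G. Averkov, V. Kaibel, and S. Weltge. "Maximum semidefinite and linear extension complexity of families of polytopes". In: *Mathematical Programming* 167 (2018).

[Bal98] E. Balas. "Disjunctive programming: properties of the convex hull of feasible points". In: *Discrete Applied Mathematics* 89 (1998).

[Bes40] A. S. Besicovitch. "On the linear independence of fractional powers of integers". In: *Journal of the London Mathematical Society* 15 (1940).

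[BN26] A. Bhardwaj and V. Narayanan. *Split cuts in fixed integer dimensions.* 2026. arXiv: 2611.02169.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[Bog+15] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. "Small extended formulations for cyclic polytopes". In: *Discrete & Computational Geometry* 53 (2015).

[BL14] S. Burer and A. N. Letchford. "Unbounded convex sets for non-convex mixed-integer quadratic programming". In: *Mathematical Programming* 143 (2014).

[CDF20] M. Conforti, M. Di Summa, and Y. Faenza. "Balas formulation for the union of polytopes is optimal". In: *Mathematical Programming* 180 (2020).

[FK94] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[Faw19] H. Fawzi. "On representing the positive semidefinite cone using the second-order cone". In: *Mathematical Programming* 175 (2019).

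[FS18] H. Fawzi and M. Safey El Din. "A lower bound on the positive semidefinite rank of convex bodies". In: *SIAM Journal on Applied Algebra and Geometry* 2 (2018).

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. "Lifts of convex sets and cone factorizations". In: *Mathematics of Operations Research* 38 (2013).

[HOW15] R. Hildebrand, T. Oertel, and R. Weismantel. "Note on the complexity of the mixed-integer hull of a polyhedron". In: *Operations Research Letters* 43 (2015).

[KKL20] F. Kılınç-Karzan, S. Küçükyavuz, and D. Lee. *Conic mixed-binary sets: convex hull characterizations and applications.* 2020. arXiv: 2012.14698.

[LRS15] J. R. Lee, P. Raghavendra, and D. Steurer. "Lower bounds on the size of semidefinite programming relaxations". In: *Proceedings of STOC.* 2015.

[Lok06] S. V. Lokam. "Quadratic lower bounds on matrix rigidity". In: *Theory and Applications of Models of Computation.* 2006.

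[PT24] G. Pataki and A. Touzov. "How do exponential size solutions arise in semidefinite programming?" In: *SIAM Journal on Optimization* 34 (2024).

[PP26] N. Pelleriti and S. Pokutta. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* 2026. arXiv: 2612.35578.

[RBG01] L. Rónyai, L. Babai, and M. K. Ganapathy. "On the number of zero-patterns of a sequence of polynomials". In: *Journal of the American Mathematical Society* 14 (2001).

[Sau20] J. Saunderson. "Limitations on the expressive power of convex cones without long chains of faces". In: *SIAM Journal on Optimization* 30 (2020).

[Sch18] C. Scheiderer. "Spectrahedral shadows". In: *SIAM Journal on Applied Algebra and Geometry* 2 (2018).

[SS97] V. Shoup and R. Smolensky. "Lower bounds for polynomial evaluation and interpolation problems". In: *Computational Complexity* 6 (1997).

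[Wei+24] L. Wei, A. Atamtürk, A. Gómez, and S. Küçükyavuz. "On the convex hull of convex quadratic optimization problems with indicators". In: *Mathematical Programming* 204 (2024).
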